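# PARAMETRIC CONTROLLED EVOLUTION EQUATIONS WITHOUT EQUICONTINUITY IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a parametric control problem for a strongly monotone evolution equation is known to be stable under G-convergence if the operators are equicontinuous in time. We show that equicontinuity in the mean of their inverses, applied to each fixed vector, is enough. For homogeneous potential operators on a Hilbert space, this condition is also necessary for stability with every pivot space and all data. Then we drop time regularity for linear, symmetric, uniformly elliptic operators in divergence form. The limit coefficient lies in a matrix disc whose diameter joins the G-limit at frozen time to the weak limit. In dimension at least three every field with values in the disc occurs, and in the plane a dense set of them does.

*2020 AMS subject classification:* Primary 49K40, 35B27. Secondary 49J35, 47H05.

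*Key words and phrases:* Evolution triple, monotone operator, G-convergence, variational stability, optimal bounds, homogenization.

## 1. Introduction

This paper concerns the role of time regularity in the stability of optimal control problems.

Let $T=[0,b]$, let $(X,H,X^*)$ be an evolution triple with compact embedding, and let $\lambda$ range over a complete metric space $E$. To the system

$$\dot x(t)+A(t,x(t),\lambda)=f(t,x(t),\lambda)u(t),\qquad x(0)=x_0(\lambda),\qquad u(t)\in U(t)\ \text{a.e.},\tag{1}$$

we attach the problem

$$m_1(\lambda)=\inf_u J(\lambda,u),\qquad J(\lambda,u)=\int_0^bL(t,x(t),\lambda,u(t))\,dt.\tag{P}$$

Papageorgiou ([15], theorem 4) proved that $m_1$ is continuous if the strongly monotone operators $A(t,\cdot,\lambda)$ depend G-continuously on $\lambda$ for each $t$ and, uniformly in $\lambda$,

$$\|A(t+\tau,x,\lambda)-A(t,x,\lambda)\|_*\le O(\tau)(1+\|x\|^{p-1}).\tag{2}$$

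We ask how far (2) can be weakened, and what remains when it is removed.

First we replace (2) by equicontinuity in the mean of the functions $t\mapsto A(t,\cdot,\lambda)^{-1}x^*$ (theorem 2). If $X$ is a Hilbert space and $A$ has a $p$-homogeneous potential, no weaker hypothesis on $A$ alone will do: whenever ours fails, $m_1$ is discontinuous for some pivot space $H$ and some tracking cost (theorem 3).

Then we consider operators $-\operatorname{div}(a_n(t,z)\nabla\,\cdot\,)$ on a domain in $\mathbf R^N$, $N\ge2$, with symmetric, uniformly bounded and uniformly elliptic $a_n$, and no regularity in time. Three limits arise: the G-limit $\underline a$ at frozen time, the weak limit $\bar a\ge\underline a$, and the coefficient $\hat a$ of the limit evolution equation. We prove that

$$\hat a=\tfrac12(\underline a+\bar a)+\tfrac12(\bar a-\underline a)^{1/2}\,C\,(\bar a-\underline a)^{1/2},\qquad \|C(t,z)\|\le1\ \text{a.e.},\tag{3}$$

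where $C$ need not be symmetric. For $N\ge3$ this is the only relation among the three limits: every triple satisfying (3) occurs. For $N=2$ the fields $\hat a$ that occur are dense in the disc (3), so the bound is again optimal (theorem 8). We do not decide whether the whole boundary of the disc is attained in the plane. In section 4 we deduce the possible limits of the optimal values and the exact worst-case cost.

Elliptic and parabolic G-limits were compared, under equicontinuity conditions on the coefficients or the operators, by Colombini-Spagnolo [8] and Zhikov-Kozlov-Oleinik [18]. The nonlinear case is treated by Kolpakov [12], Pankov [14] and Svanstedt [16]. Stability when the inverses converge strongly is classical (cf. Attouch [3]). It is also classical that $\hat a$ can differ from $\underline a$ ([6], [8]). The possible asymmetry of $\hat a$ is discussed by Akagi-Oka [1], and Nyström [13] computes explicit asymmetric examples from travelling laminates. Our proposition 6 uses media of that type. The circular shape of (3) is akin to the spectral representation of effective diffusivities of flows in Avellaneda-Vergassola [4]. We know of no earlier necessary and sufficient substitute for (2), and of no description of the possible triples.

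## 2. Preliminaries

The space $X$ is separable and reflexive, and embeds densely and compactly in the Hilbert space $H$ (the pivot space). The norms of $X,H,X^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$. Let $2\le p<\infty$ and $1/p+1/q=1$. The space $W_{pq}(T)=\{x\in L^p(T,X):\dot x\in L^q(T,X^*)\}$ embeds continuously in $C(T,H)$ and compactly in $L^p(T,H)$ (see [17]). Bijections $A_n:X\to X^*$ *G-converge* to $A$ if $A_n^{-1}x^*\to A^{-1}x^*$ weakly for every $x^*\in X^*$. Neither this notion nor (2) involves $H$.

Let $Z\subseteq\mathbf R^N$, $N\ge2$, be a bounded smooth domain and $Q=T\times Z$. By $\mathcal M(\alpha,\beta)$, $\alpha>0$, we denote the measurable matrix fields on $Q$ with $a\xi\cdot\xi\ge\max(\alpha|\xi|^2,\beta^{-1}|a\xi|^2)$. A sequence $a_n$ in this class *PG-converges* to $\hat a$ if, for all $g\in L^2(T,H^{-1}(Z))$ and $x_0\in L^2(Z)$, the solutions of

$$\partial_tx_n-\operatorname{div}(a_n\nabla x_n)=g,\qquad x_n|_{T\times\partial Z}=0,\qquad x_n(0)=x_0$$

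converge weakly in $L^2(T,H_0^1(Z))$ to the solution $x$ for $\hat a$, and $a_n\nabla x_n\to\hat a\nabla x$ weakly in $L^2$. We use two standard facts. See [10] for the elliptic case and [2], [6], [9], [18] for the parabolic case.

**(F1)** PG-convergence makes $\mathcal M(\alpha,\beta)$ a compact metrizable space. G-convergence does the same for the symmetric fields on $Z$ with $\alpha I\le a\le\beta I$, and entails weak convergence of the fluxes. Both are implied by a.e. convergence. Both are local: convergent sequences which agree on an open cylinder, respectively an open set, have limits which agree there.

**(F2)** Let $a(s,y)$ be bounded, uniformly elliptic, periodic in $s$ and lattice-periodic in $y$. Write $\langle\cdot\rangle$ for the space-time mean. Then $a(n^2t,nz)$ PG-converges to the matrix given by $a^{\rm par}\xi=\langle a\nabla w\rangle$, where $w-\xi\cdot y$ is periodic and $\partial_sw=\operatorname{div}(a\nabla w)$. If $a$ is symmetric, then $a(s,nz)$ G-converges, for fixed $s$, to a symmetric matrix $a^{\rm ell}(s)$. Here $a^{\rm ell}(s)\xi\cdot\xi$ is the least spatial mean of $a(s,\cdot)\nabla w\cdot\nabla w$ over $w$ with $w-\xi\cdot y$ periodic.

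Finally, let $\mathcal C$ be the closed convex cone of pairs $(M,D)$ of real matrices, with $M$ symmetric, such that

$$D\xi\cdot\xi-2D\xi\cdot\eta+M\eta\cdot\eta\ge0\qquad\text{for all }\xi,\eta\in\mathbf R^N.\tag{4}$$

This forces $M\ge0$. If $M\eta=0$, scaling $\eta$ gives $D^T\eta=0$. The form then attains its minimum at $(\eta,0)$, so $D\eta=0$ too. Hence $D=M^{1/2}KM^{1/2}$ with $K$ acting in the range of $M$, and minimization in $\eta$ turns (4) into $|K\xi|^2\le K\xi\cdot\xi$. This says that $K=(I+C)/2$ with $\|C\|\le1$. So (3) means exactly that $(\bar a-\underline a,\hat a-\underline a)\in\mathcal C$ a.e.

For $v\in\mathbf C^N$ and $\kappa\in\mathbf C$ with $|2\kappa-1|=1$, define the *elementary pair*

$$e(v,\kappa)=\big(\operatorname{Re}(\overline vv^T),\ \operatorname{Re}(\kappa\overline vv^T)\big).$$

**(F3)** Every $(M,D)\in\mathcal C$ is a convex combination of elementary pairs with $|v|^2\le N\|M\|$. If $D$ is a multiple of $M$, the vectors $v$ can be taken real.

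Indeed, a real contraction is a convex combination of orthogonal matrices. An orthogonal $C$ equals $\sum\mu_j\overline{f_j}f_j^T$, where $|\mu_j|=1$ and the $f_j$ are an orthonormal basis of $\mathbf C^N$. The corresponding pair is the average of the $e(\sqrt NM^{1/2}f_j,(1+\mu_j)/2)$. For the last assertion use $C=\pm I$.

## 3. Main results

Below, $B$ is any compact subset of $E$, bounds with subscript $B$ hold for $\lambda\in B$, and $Y$ is a separable reflexive control space. Apart from the removal of (2), the hypotheses are those of [15], theorem 4.

$H(A)$: $A:T\times X\times E\to X^*$ satisfies

1. $A$ is measurable in $t$ and hemicontinuous in $x$;
2. $\langle A(t,x,\lambda)-A(t,y,\lambda),x-y\rangle\ge c_B\|x-y\|^p$, with $c_B>0$;
3. $\|A(t,x,\lambda)\|_*\le C_B(1+\|x\|^{p-1})$;
4. if $\lambda_n\to\lambda$, then $A_n(t):=A(t,\cdot,\lambda_n)$ G-converges to $A(t,\cdot,\lambda)$ for each $t$.

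$H(f)$: $f:T\times H\times E\to\mathcal L(Y,H)$ is measurable in $t$ and Lipschitz in $x$ with constant $k_B(\cdot)\in L^1(T)$. Both $f$ and $f^*$ are strongly continuous in $\lambda$, and $\|f\|\le h_B(t)+C_B|x|^{2/q}$ with $h_B\in L^q(T)$.

$H(U)$: $U$ is measurable and uniformly bounded, with nonempty closed convex values.

$H_0$: $x_0:E\to H$ is continuous.

$H(L)$: $L$ is measurable in $(t,u)$, l.s.c. in $(x,\lambda,u)$, continuous in $(x,\lambda)$ and convex in $u$. For $\lambda\in B$ and bounded $x,u$, $|L|$ is dominated by an integrable function of $t$.

Our substitute for (2) is:

$H(T)$: if $\lambda_n\to\lambda$, $\tau_n\to0^+$ and $x^*\in X^*$, then

$$\int_0^{b-\tau_n}\|A_n(t+\tau_n)^{-1}x^*-A_n(t)^{-1}x^*\|\,dt\to0.$$

Under $H(A)$ the inverses exist, are measurable in $t$, and satisfy

$$\|A_n(t)^{-1}x^*-A_n(t)^{-1}y^*\|^{p-1}\le C\|x^*-y^*\|_*,\qquad\|A_n(t)^{-1}0\|\le C.\tag{5}$$

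Applying (5) at time $t+\tau$ with $y^*=A_n(t+\tau)A_n(t)^{-1}x^*$ shows that (2) implies $H(T)$.

For $g\in L^q(T,X^*)$ and $y_0\in H$, let $y(\lambda,g,y_0)$ solve $\dot y+A(t,y,\lambda)=g$, $y(0)=y_0$ ([17], theorem 30.A). For $\lambda\in B$ these solutions are bounded in $W_{pq}(T)$, and strong monotonicity gives

$$\|y(\lambda,g,y_0)-y(\lambda,g',y_0)\|_{C(T,H)}^2\le C\|g-g'\|_{L^q(T,X^*)}^q.\tag{6}$$

The first proof uses Tartar's oscillating test functions, averaged in time.

**Proposition 1.** *If $H(A)$ and $H(T)$ hold and $\lambda_n\to\lambda$, then $y_n=y(\lambda_n,g,y_0)$ converges to $y=y(\lambda,g,y_0)$ in $C(T,H)$.*

**Proof.** For $k\in L^q(T,X^*)$ put $w_n(t)=A_n(t)^{-1}k(t)$, extended by zero outside $T$. Then

$$\|w_n(\cdot+\tau_n)-w_n\|_{L^p(\mathbf R,X)}\to0\quad\text{whenever }\tau_n\to0.\tag{7}$$

For step functions $k$ this follows from $H(T)$ and boundedness. It extends to all $k$ by (5).

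Take $k=A(\cdot,y,\lambda)$ and $r_n=w_n-y$, again zero outside $T$. By G-convergence, the compact embedding and dominated convergence, $r_n\to0$ in $L^p(T,H)$. Choose $\tau_n\to0^+$ so slowly that $\|r_n\|_{L^p(T,H)}/\tau_n\to0$, and set

$$\rho_n(t)=\frac1{\tau_n}\int_{t-\tau_n}^tr_n(s)\,ds.$$

Then $\rho_n(0)=0$ and $\dot\rho_n\to0$ in $L^p(T,H)$. By (7), $r_n-\rho_n\to0$ in $L^p(T,X)$. The function

$$e_n=y_n-y-\rho_n=(y_n-w_n)+(r_n-\rho_n)$$

satisfies $e_n(0)=0$ and $\dot e_n+A_ny_n-A_nw_n=-\dot\rho_n$. Testing with $e_n$ and using monotonicity,

$$|e_n(t)|^2\le C\|r_n-\rho_n\|_{L^p(T,X)}+C\|\dot\rho_n\|_{L^p(T,H)}\to0.$$

Since $\rho_n\to0$ in $C(T,H)$, the claim follows. Q.E.D.

**Theorem 2.** *If $H(A)$, $H(T)$, $H(f)$, $H(U)$, $H_0$ and $H(L)$ hold, then (P) has a solution for every $\lambda$ and $m_1$ is continuous.*

**Proof.** We follow [15], with proposition 1 in place of Kolpakov's theorem. The admissible controls form a weak\* compact metrizable subset of $L^\infty(T,Y)$. Let $\lambda_n\to\lambda$, and let $u_n\to u$ in this set. By Gronwall's inequality the states $x_n$ are bounded in $W_{pq}(T)$. So a subsequence converges to some $x$ in $L^p(T,H)$ and a.e.

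By $H(f)$, $g_n=f(\cdot,x_n,\lambda_n)u_n$ tends weakly in $L^q(T,H)$ to $g=f(\cdot,x,\lambda)u$. By proposition 1, $y_n=y(\lambda_n,g,x_0(\lambda))$ converges in $L^p(T,H)$ to $y(\lambda,g,x_0(\lambda))$. Hence

$$|x_n(t)-y_n(t)|^2\le|x_0(\lambda_n)-x_0(\lambda)|^2+2\int_0^t(g_n-g,x_n-y_n)\,ds\to0.$$

Thus $x$ is the state for $(\lambda,u)$, and the solution map is continuous into $L^p(T,H)$. It follows that $J$ is jointly l.s.c., by the strong-weak lower semicontinuity of integrals convex in $u$ ([5], theorem 2.1). It is continuous in $\lambda$ by dominated convergence. Both assertions follow from compactness of the control set. Q.E.D.

The converse below covers, in particular, symmetric linear operators.

**Theorem 3.** *Let $X$ be a Hilbert space and let $H(A)$ hold. Suppose that $A(t,\cdot,\lambda)$ is the Gateaux derivative of a function $\varphi(t,\cdot,\lambda)$ which is positively homogeneous of degree $p$. If $H(T)$ fails, then there are a pivot space $H$, with compact embedding, and data satisfying $H(f)$, $H(U)$, $H_0$, $H(L)$, for which $m_1$ is discontinuous.*

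**Proof.** *Step 1: the pivot space.* Write $\|\cdot\|_1$ for the $L^1$ norm of $X$-valued functions. There are $\lambda_n\to\lambda$, $\tau_n\to0^+$, $x^*$ and $\varepsilon>0$ such that $w_n(t)=A_n(t)^{-1}x^*$ satisfies $\|\Delta_nw_n\|_1\ge\varepsilon$. Here $\Delta_nv=v(\cdot+\tau_n)-v$ on $[0,b-\tau_n]$.

Let $w(t)=A(t,\cdot,\lambda)^{-1}x^*$ and $r_n=w_n-w$. The $r_n(t)$ are bounded and weakly null, and $\|\Delta_nw\|_1\to0$. In particular $X$ is infinite-dimensional. Let $\Pi_m$ be the projection on the first $m$ vectors of an orthonormal basis. We have $\|\Pi_mr_n\|_1\to0$ as $n\to\infty$, and $\|r_n-\Pi_mr_n\|_1\to0$ as $m\to\infty$. So after passing to a subsequence there are $0=l_0<l_1<\cdots$ such that

$$\|r_n-P_nr_n\|_1\to0,\qquad P_n=\Pi_{l_n}-\Pi_{l_{n-1}}.$$

Let $H$ be the completion of $X$ for $|x|^2=\sum_n\sqrt{\tau_n}\|P_nx\|^2$. The embedding is compact, and $\|x\|_*\ge\sqrt{\tau_n}\|P_nx\|$ for $x\in X$. For any bounded sequence $y_n$ in $W_{pq}(T)$ this gives

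$$\|P_n\Delta_ny_n\|_1\le\sqrt{\tau_n}\,\|\dot y_n\|_{L^1(T,X^*)}\to0.$$

Since also $\|(I-P_n)\Delta_nw_n\|_1\to0$, every such sequence satisfies

$$\liminf\|y_n-w_n\|_1\ge\varepsilon/2.\tag{8}$$

*Step 2: unstable states.* Let $y\in C^1(T,X)$, $g=\dot y+A(\cdot,y,\lambda)$, $y_0=y(0)$ and $y_n=y(\lambda_n,g,y_0)$. Suppose that $y_n\to y$ in $L^2(T,H)$, hence weakly in $W_{pq}(T)$. Write $\varphi_n,\varphi$ for the potentials at $\lambda_n,\lambda$. Euler's identity gives

$$p\int_0^b\varphi_n(y_n)\,dt=\int_0^b\langle g,y_n\rangle\,dt+\tfrac12|y_0|^2-\tfrac12|y_n(b)|^2.$$

So $\limsup\int\varphi_n(y_n)\le\int\varphi(y)$. Likewise $\varphi_n(w_n)=\langle x^*,w_n\rangle/p\to\varphi(w)$ boundedly. Strong monotonicity yields

$$\frac{c_B}p\|y_n-w_n\|^p\le\varphi_n(y_n)-\varphi_n(w_n)-\langle x^*,y_n-w_n\rangle.$$

Therefore

$$\frac{c_B}p\limsup\int_0^b\|y_n-w_n\|^pdt\le\int_0^b\big(\varphi(y)-\varphi(w)-\langle x^*,y-w\rangle\big)dt.$$

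If $y$ is close enough to $w$ in $L^p(T,X)$, this contradicts (8). So for some $g,y_0$, the sequence $y(\lambda_n,g,y_0)$ does not converge to $y=y(\lambda,g,y_0)$ in $L^2(T,H)$.

*Step 3: the control problem.* By (6) and density we may take $g\in L^\infty(T,H)$. Let $Y=H$, $f=I$ and $x_0\equiv y_0$. Let $U(t)$ be the closed ball of radius $\|g\|_\infty$, and $L=|x-y(t)|^2+|u-g(t)|^2$. Then $m_1(\lambda)=0$. If $m_1(\lambda_n)\to0$, there are controls $u_n\to g$ with $y(\lambda_n,u_n,y_0)\to y$, both in $L^2(T,H)$. By (6) this contradicts the choice of $g$. Q.E.D.

We turn to divergence form operators, with $H=L^2(Z)$ and without $H(T)$. A triple $(\underline a,\bar a,\hat a)$ is *attainable* if there are symmetric $a_n$ in some class $\mathcal M(\alpha,\beta)$ such that

$$a_n(t,\cdot)\xrightarrow{G}\underline a(t,\cdot)\ \text{for a.e. }t,\qquad a_n\xrightarrow{w^*}\bar a\ \text{in }L^\infty(Q),\qquad a_n\xrightarrow{PG}\hat a.\tag{9}$$

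After a change on a null set of times, the first convergence holds for every $t$, as in $H(A)$.

**Proposition 4.** *Every attainable triple satisfies (3).*

**Proof.** Fix $\xi,\eta\in\mathbf R^N$, an open $Z'\Subset Z$, and $\phi\in C_c^\infty(Z)$ equal to $1$ on $Z'$. Put $\zeta=\xi-\eta$, $x=\phi\,\xi\cdot z$ and $w=\phi\,\zeta\cdot z$. With zero boundary values, solve

$$\partial_tx_n-\operatorname{div}(a_n\nabla x_n)=-\operatorname{div}(\hat a\nabla x),\qquad x_n(0)=x,$$

and, at each fixed time,

$$\operatorname{div}(a_n\nabla w_n)=\operatorname{div}(\underline a\nabla w).$$

Then $x_n\to x$ and $w_n\to w$ weakly in $L^2(T,H^1_0)$ and strongly in $L^2(Q)$. For $w_n$ this follows from dominated convergence in $t$. The fluxes tend weakly to $\hat a\nabla x$ and $\underline a\nabla w$.

Let $\theta\in C_c^\infty((0,b)\times Z')$. Test the first equation with $\theta x_n$; its time derivative contributes $-\frac12\iint x_n^2\,\partial_t\theta$, which converges. Test the second with $\theta x_n$ and $\theta w_n$. In the sense of distributions on $(0,b)\times Z'$ we obtain

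$$a_n\nabla x_n\cdot\nabla x_n\to\hat a\xi\cdot\xi,\qquad a_n\nabla w_n\cdot\nabla x_n\to\underline a\zeta\cdot\xi,\qquad a_n\nabla w_n\cdot\nabla w_n\to\underline a\zeta\cdot\zeta.$$

Put $v_n=\nabla x_n-\nabla w_n-\eta$. By the symmetry of $a_n$,

$$0\le a_nv_n\cdot v_n\to\hat a\xi\cdot\xi-2\hat a\xi\cdot\eta+\bar a\eta\cdot\eta-\underline a\zeta\cdot\zeta.$$

This is (4) for $M=\bar a-\underline a$ and $D=\hat a-\underline a$. Countably many $\xi,\eta,Z'$ suffice. Q.E.D.

For the converse, call a symmetric field $a(s,y)$ as in (F2) a *cell* if $a^{\rm ell}(s)=I$ for a.e. $s$. Its *pair* is $(\langle a\rangle-I,\,a^{\rm par}-I)$. Let $\mathcal K_\Lambda$ be the closed convex hull of the pairs of cells with $\Lambda^{-1}I\le a\le\Lambda I$.

**Proposition 5.** *Let $\underline a,\bar a,\hat a$ be measurable, with $\underline a$ symmetric and $\alpha\Lambda I\le\underline a\le\beta\Lambda^{-1}I$. If*

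$$\big(\underline a^{-1/2}\bar a\,\underline a^{-1/2}-I,\ \underline a^{-1/2}\hat a\,\underline a^{-1/2}-I\big)\in\mathcal K_\Lambda\quad\text{a.e.},\tag{10}$$

*then $(\underline a,\bar a,\hat a)$ is attainable within $\mathcal M(\alpha,\beta)$.*

**Proof.** Metrize the three convergences in (9), using convergence in measure in $t$ for the first. The set $\mathcal A$ of triples attainable within $\mathcal M(\alpha,\beta)$ is the closure of the set of triples $(a,a,a)$ with $a$ symmetric. So $\mathcal A$ is closed, and in particular closed under a.e. convergence. By compactness and locality, it is stable under patching over a finite grid of space-time boxes.

Let $S>0$ be a constant symmetric matrix with $\alpha\Lambda I\le S^2\le\beta\Lambda^{-1}I$. Let $a$ be a cell with bounds $\Lambda^{\pm1}$ and pair $(M,D)$. Applying (F2) to $Sa(s,S^{-1}y)S$ gives

$$(S^2,\ S(I+M)S,\ S(I+D)S)\in\mathcal A.\tag{11}$$

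For the first component, the G-distance from $Sa(s,nS^{-1}z)S$ to $S^2$ tends to zero for a.e. $s$. Hence it tends to zero in the mean over a period, and therefore in measure after the substitution $s=n^2t$.

Next, alternate two triples (11) with the same $S$ on time intervals of lengths $\theta/n^2$ and $(1-\theta)/n^2$. By (F2), applied to a field independent of $y$, the limit is their convex combination. So (11) holds for all $(M,D)\in\mathcal K_\Lambda$. Finally, the given triple is an a.e. limit of grid step functions with values of the form (11). Q.E.D.

**Proposition 6.** *If $N\ge3$, or if $v$ is real, then $e(v,\kappa)\in\mathcal K_\Lambda$ with $\Lambda=(1+\sqrt2|v|)^2$.*

**Proof.** Choose a unit vector $k$ orthogonal to $\operatorname{Re}v$ and $\operatorname{Im}v$. For $\omega\in\mathbf R$ put

$$\theta=k\cdot y+\omega s,\qquad h(\theta)=\sqrt2\operatorname{Re}(ve^{i\theta}),\qquad a=(I+hk^T)(I+kh^T).$$

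Since $(I+kh^T)^{-1}=I-kh^T$, we have $\Lambda^{-1}I\le a\le\Lambda I$. Also $\langle a\rangle=I+\operatorname{Re}(\overline vv^T)$. For $w=\xi\cdot y+\chi(\theta)$ and $g=h\cdot\xi+\chi'$,

$$a\nabla w=\xi+gk+(k\cdot\xi+g)h,\qquad\operatorname{div}(a\nabla w)=g'.$$

The elliptic problem is solved by $g=0$, so $a^{\rm ell}(s)=I$.

The parabolic problem reads $g'=\omega(g-h\cdot\xi)$. It is solved by

$$g=\sqrt2\operatorname{Re}\big(\kappa\,(v\cdot\xi)e^{i\theta}\big),\qquad\kappa=\frac\omega{\omega-i}.\tag{12}$$

Thus $a^{\rm par}\xi=\xi+\langle gh\rangle=\xi+\operatorname{Re}(\kappa\overline vv^T)\xi$. These $\kappa$ fill the circle $|2\kappa-1|=1$ except for the point $1$, and $\mathcal K_\Lambda$ is closed. Q.E.D.

In the plane there is in general no such $k$. Instead we join two small heat reservoirs by a wire which winds around the torus in a rotating direction. Thin conducting fibres are a known tool in static closure problems (cf. [7]). The change of variables in step 3 is in the spirit of the near-cloak of [11].

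**Proposition 7.** *If $N=2$, every compact subset of the interior of $\mathcal C$ lies in some $\mathcal K_\Lambda$.*

**Proof.** The set $\mathcal K=\bigcup_\Lambda\mathcal K_\Lambda$ is convex and contains $(0,0)$. It suffices to show that its closure contains every elementary pair. Then by (F3) each interior point of $\mathcal C$ is interior to a simplex with vertices in $\mathcal K$, and we take a finite cover.

*Step 1: a circuit.* For a bounded periodic $\gamma:\mathbf R\to\mathbf R^2$, let $V$ be the periodic solution of $\dot V=\gamma-V$, and put

$$M_\gamma=\langle\gamma\gamma^T\rangle,\qquad D_\gamma=\langle\gamma\dot V^T\rangle.$$

For a fixed period this pair is quadratic in $\gamma$ and continuous in the supremum norm. For $h(s)=\sqrt2\operatorname{Re}(ve^{i\omega s})$, $\omega\ne0$, we have $(M_h,D_h)=e(v,\kappa)$ with $\kappa$ as in (12).

Let $y_*=(\sqrt2,\sqrt3)$. For each $R>0$, the function $Rh$ is within distance $2$ of a step function of the same period with values in $y_*+\mathbf Z^2$. Dividing by $R^2$ and letting $R\to\infty$, we see that it suffices to prove the following: for such a step function $\gamma$, all positive multiples of $(M_\gamma,D_\gamma)$ lie in $\overline{\mathcal K}$.

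Fix $\gamma$. We choose small parameters $r,\delta,\varepsilon$, in this order. Constants $C$ and $O(\cdot)$ are independent of all three, while $C_r$ may depend on $r$.

Each of the finitely many segments $[0,\gamma(s)]$ has irrational slope, so it projects injectively to $\mathbf R^2/\mathbf Z^2$. For small $r$ the same holds for its closed $2r$-neighbourhood $K_{\gamma(s)}$. Functions supported there will be extended periodically.

*Step 2: an approximate solution.* Let $\psi$ be smooth, radial and nonincreasing, equal to $1$ for $|y|\le r$ and to $0$ for $|y|\ge r+r^2$. Put $c=\int\psi$, so that $\pi r^2\le c\le4\pi r^2$. Let $\nu$ be the uniform probability density on $|y|\le\delta$, where $\delta<r^3$. Set

$$\rho(y)=\int_0^1\nu(y-t\gamma)\,dt,\qquad F(y)=\frac y{2\pi|y|^2}\int_{|y'|<|y|}(\psi-c\nu)\,dy'.$$

Then $\operatorname{div}(\rho\gamma)=\nu(y)-\nu(y-\gamma)$ and $\operatorname{div}F=\psi-c\nu$. The field $F$ is bounded, vanishes for $|y|\ge r+r^2$, and satisfies

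$$|F|\le Cr^2/|y|\ \text{ everywhere},\qquad|F|\le Cr^2\ \text{ for }|y|\ge r.\tag{13}$$

While $\gamma$ is constant, use orthonormal coordinates in which $\gamma=(\ell,0)$. Define

$$\Theta_0(y)=\tfrac12\big(\psi(y)-\psi(y-\gamma)\big),\qquad\mu(y_1)=\tfrac12-\frac{y_1}\ell-\Theta_0(y_1,0)\quad(0\le y_1\le\ell),$$

with $\mu=0$ elsewhere. Then $\mu$ is Lipschitz, $|\mu|\le1$, $\mu=-y_1/\ell$ on $[0,r]$, and $\mu(\ell-y_1)=-\mu(y_1)$.

Fix $\zeta\in C_c^\infty(-2,2)$ with $\zeta(t)=t$ on $[-1,1]$. Let $\tau(s)=\min(1,d(s)/\delta)$, where $d$ is the distance to the jumps of $\gamma$. Put

$$\Theta=\Theta_0+\tau(s)\mu(y_1)\zeta'(y_2/\delta),\qquad w=y+\Theta V.$$

The periodic extension of $\Theta_0$ does not depend on $s$, so $w$ is Lipschitz. Write gradients as columns, so that $\nabla w=I+\nabla\Theta\,V^T$. Then $\partial_sw=\operatorname{div}j$ column by column, where

$$j=\tfrac12\big(c\rho\gamma+F(y)-F(y-\gamma)\big)\dot V^T+j_1,\qquad j_1=\delta\mu(y_1)\zeta(y_2/\delta)\,e_2\,\partial_s(\tau V)^T.$$

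In particular $\langle j\rangle=\frac c2D_\gamma+O(r^3)$.

The wire is $a_0=\frac c2\rho\gamma\gamma^T$, and $\langle a_0\rangle=\frac c2M_\gamma$. The flux which it does not carry is

$$j'=j-a_0\nabla w=-\tfrac c2\rho\,(1+\gamma\cdot\nabla\Theta)\,\gamma V^T+j_1+\tfrac12\big(F(y)-F(y-\gamma)\big)\dot V^T.$$

We claim that, for small $\delta$,

$$\big\langle|j'|(1+|\nabla w|)\big\rangle\le Cr^3.\tag{14}$$

Consider the first term of $j'$. The probability density $\rho$ is supported in $|y_2|\le\delta$, where $|\nabla\Theta|\le C_r$. If also $\tau=1$ and $0<y_1<\ell$, then $|1+\gamma\cdot\nabla\Theta|\le C_r\delta$. The remaining set has measure $O(\delta)$ for $\rho\,dy\,ds$. So this term contributes at most $C_r\delta$.

The second term is bounded by $C\delta(1+|\dot\tau|)$ and is supported on an area $O(\delta)$. Since $|\nabla w|\le C_r/\delta$ and $\langle|\dot\tau|\rangle\le C$, it also contributes at most $C_r\delta$.

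For the third term it suffices, by symmetry, to treat $F(y)$. On its support,

$$1+|\nabla w|\le C(1+|\nabla\psi|)+\mathbf 1_{\{|y_2|\le2\delta\}}\big(C_r+C|\mu(y_1)|/\delta\big).$$

By (13) and $\int|\nabla\psi|\le Cr$, we have $\int|F|(1+|\nabla\psi|)\le Cr^3$. The contribution of $C_r$ tends to zero with $\delta$, because $1/|y|$ is locally integrable. Finally,

$$\frac1\delta\int_{|y_2|\le2\delta}|F||\mu|\,dy\le C\int_0^r\frac{r^2}{y_1}\,y_1\,dy_1+Cr^2\cdot r^2\le Cr^3.$$

This proves (14). Fix such a $\delta$, and put

$$\sigma=\frac{|j'|}{1+|\nabla w|},\qquad a_1=a_0+\sigma I.$$

The field $a_1(s,\cdot)$ is bounded, nonnegative and supported in $K_{\gamma(s)}+\mathbf Z^2$.

*Step 3: making the frozen matrices exact.* For each value of $\gamma$, take a smooth periodic vector field equal to $-y$ on the convex set $K_\gamma$. Its flow gives a diffeomorphism $\Psi$ which commutes with integer translations and maps $K_\gamma$ into a prescribed small disc $|y|<\vartheta$. For a constant symmetric $P>0$ let

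$$\Psi^*P=\det(D\Psi)\,(D\Psi)^{-1}P(D\Psi)^{-T},\qquad G_s(P)=(a_1+\Psi^*P)^{\rm ell}(s).$$

The energy of $\phi\circ\Psi$ for $\Psi^*P$ equals the energy of $\phi$ for $P$. Hence $G_s(P)\ge P$.

For an upper bound, obtain $\phi$ from $\xi\cdot y$ by a periodic cutoff which makes it constant on the discs of radius $\vartheta$ about $\mathbf Z^2$. We may leave it unchanged outside the doubled discs and keep $|\nabla\phi|\le C|\xi|$. Then $a_1\nabla(\phi\circ\Psi)=0$. So for a fixed small $\vartheta$,

$$P\le G_s(P)\le P+\tfrac12\|P\|I.$$

Consequently $P\mapsto\varepsilon I+P-G_s(P)$ maps $\{\frac\varepsilon2I\le P\le\varepsilon I\}$ into itself. It is continuous in $P$ and measurable in $s$. By Brouwer's theorem and Filippov's selection lemma, there is a measurable $P(s)$ in this set with $G_s(P(s))=\varepsilon I$.

Put $a_2=\Psi^*P(s)$ and $a=a_1+a_2$. Only finitely many $\Psi$ occur, so $C_r^{-1}\varepsilon I\le a_2\le C_r\varepsilon I$. By construction $a^{\rm ell}(s)=\varepsilon I$. For small $\varepsilon$, (14) gives $\langle a\rangle=\frac c2M_\gamma+O(r^3)$.

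*Step 4: the parabolic matrix.* Let $|\xi|=1$ and let $\hat w$ solve the parabolic problem in (F2) for $a$. Put

$$e=\hat w-w\cdot\xi,\qquad d=a\nabla\hat w-j\xi,\qquad R=a\nabla e-d=(j'-\sigma\nabla w)\xi-a_2\nabla w\,\xi.$$

We have $a\ge\sigma I$, $a\ge a_2$ and $|j'-\sigma\nabla w|\le2|j'|$. So for small $\varepsilon$,

$$\langle a^{-1}R\cdot R\rangle\le8\big\langle|j'|(1+|\nabla w|)\big\rangle+C_r\varepsilon\langle|\nabla w|^2\rangle\le Cr^3.$$

Since $e$ is periodic and $\partial_se=\operatorname{div}d$, we have $\langle d\cdot\nabla e\rangle=0$. Hence $\langle a^{-1}d\cdot d\rangle\le\langle a^{-1}R\cdot R\rangle$, and

$$|a^{\rm par}\xi-\langle j\rangle\xi|^2=|\langle d\rangle|^2\le\|\langle a\rangle\|\,\langle a^{-1}d\cdot d\rangle\le Cr^5.$$

Now $\varepsilon^{-1}a(s/\varepsilon,y)$ is a cell. For all small $\varepsilon$ its pair is

$$\big(\varepsilon^{-1}\langle a\rangle-I,\ \varepsilon^{-1}a^{\rm par}-I\big)=\frac c{2\varepsilon}\big((M_\gamma,D_\gamma)+O(\sqrt r)\big).$$

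The factor $c/2\varepsilon$ is arbitrarily large, and a convex combination with $(0,0)$ replaces it by any prescribed positive number. Letting $r\to0$ completes the proof. Q.E.D.

From now on, $\underline a\le\bar a$ are bounded, measurable, symmetric, uniformly positive definite fields on $Q$. Let $\mathcal D$ be the set of measurable fields $\hat a$ satisfying (3), and let $\mathcal D_0$ be the set of $\hat a$ for which $(\underline a,\bar a,\hat a)$ is attainable.

**Theorem 8.** *We have $\{\underline a,\bar a\}\subseteq\mathcal D_0\subseteq\mathcal D$. Moreover:*

*(a) If $N\ge3$, then $\mathcal D_0=\mathcal D$. The constants $\alpha,\beta$ can be chosen to depend only on $N$ and the ellipticity bounds of $\underline a,\bar a$.*

*(b) If $N=2$, then $\mathcal D_0$ is $L^1$-dense in $\mathcal D$. If also $\bar a-\underline a$ is uniformly positive definite, then $\mathcal D_0$ contains every field (3) with $\operatorname{ess\,sup}\|C\|<1$.*

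**Proof.** Proposition 4 gives $\mathcal D_0\subseteq\mathcal D$. The normalization in (10) preserves $\mathcal C$, and replaces $C$ by an orthogonal conjugate. So (F3) and propositions 5 and 6 give (a). For $N=2$ they give (10), with a uniform $\Lambda$, wherever $\hat a-\underline a$ is a multiple of $M=\bar a-\underline a$. This covers $\hat a=\underline a$, $\hat a=\bar a$, and all points where $M$ is singular.

Proposition 7 gives (10), with $\Lambda$ depending on $\varepsilon$, wherever $M\ge\varepsilon I$ and $\|C\|\le1-\varepsilon$. This proves the last assertion of (b).

For density, let $\hat a\in\mathcal D$. Keep it where $M$ is singular, replace $C$ by $(1-\varepsilon)C$ where $M\ge\varepsilon I$, and use $\underline a$ elsewhere. The new field lies in $\mathcal D_0$ by proposition 5, and tends to $\hat a$ a.e. as $\varepsilon\to0$. Q.E.D.

## 4. Applications

**(A)** In example (B) of [15], the coefficients converge weakly at each time and their divergences converge strongly in $H^{-1}(Z)$. Then $A_n(t)x$ converges strongly for $x\in C_c^\infty(Z)$, so the inverses converge strongly. Hypothesis $H(T)$ follows by dominated convergence. Thus the Lipschitz condition in time imposed there is not needed for stability.

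Hypothesis $H(T)$ also reaches beyond both strong convergence and equicontinuity of the coefficients. Let $N=2$ and

$$a_n(t,z)=\operatorname{diag}\big(d_1(nz_1),\ d_2(nz_1-n^2t)\big),$$

where $d_1,d_2$ are smooth, positive, periodic and nonconstant. These fields are not equicontinuous in time, even in the mean, and the inverses do not converge strongly.

Let $A_n'$ be the time-independent operator with $d_2$ replaced by its mean, and $w_n=(A_n')^{-1}x^*$. By the corrector theorem for laminates, $\partial_2w_n$ converges strongly in $L^2(Z)$. Approximating its limit by test functions shows that $(A_n(t)-A_n')w_n\to0$ in $H^{-1}(Z)$, uniformly in $t$. So $\sup_t\|A_n(t)^{-1}x^*-w_n\|\to0$. Hence $H(T)$ holds and theorem 2 applies.

**(B)** Consider (1) with $A=-\operatorname{div}(a\nabla\,\cdot\,)$ on $H_0^1(Z)\subseteq L^2(Z)$. Let the other data be independent of $\lambda$ and satisfy $H(f)$, $H(U)$, $H(L)$. Write $J(a,u)$ for the cost and $m_1(a)$ for the value.

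Suppose that the disturbance is a fine structure of which only $\underline a$ and $\bar a$ are known. Let $\Sigma$ be the set of sequences of symmetric fields, each sequence lying in some $\mathcal M(\alpha,\beta)$, which satisfy the first two convergences in (9).

**Theorem 9.** *(a) The limit points of $m_1(a_n)$, as $(a_n)$ runs over $\Sigma$, form a dense subset of the interval $m_1(\mathcal D)$. If $N\ge3$, this interval is compact and they fill it.*

*(b) For every admissible control,*

$$\sup_{(a_n)\in\Sigma}\ \limsup_nJ(a_n,u)=\sup_{\hat a\in\mathcal D}J(\hat a,u),$$

*and this worst-case cost has a minimizer $u$.*

*(c) The convergence $m_1(a_n)\to m_1(\underline a)$ holds for all $(a_n)\in\Sigma$ and all such data if and only if $\underline a=\bar a$ a.e.*

**Proof.** The proof of theorem 2 uses $H(T)$ only to obtain convergence of $y_n$ in $L^p(T,H)$, which PG-convergence provides. So $m_1$ and $J(\cdot,u)$ are PG-continuous, and $J(a,\cdot)$ is weak\* l.s.c.

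By (F1), the limit points in (a) form the set $m_1(\mathcal D_0)$. Since $\mathcal D$ is convex and $m_1$ is $L^1$-continuous on it, $m_1(\mathcal D)$ is an interval. For $N\ge3$, $\mathcal D$ is a section of the closed set $\mathcal A$ from proposition 5, and so is PG-compact. Theorem 8 now gives (a) and, in the same way, the identity in (b). A supremum of l.s.c. functions is l.s.c., so it has a minimizer on the compact control set.

If $\underline a=\bar a$, then $\mathcal D=\{\underline a\}$ and the values converge. Otherwise choose $(a_n)\in\Sigma$ with PG-limit $\bar a$, and $y\in C_c^\infty((0,b)\times Z)$ with $\operatorname{div}((\bar a-\underline a)\nabla y)\ne0$. For $g=\partial_ty-\operatorname{div}(\underline a\nabla y)$ and zero initial value, the solutions for $a_n$ do not converge to $y$. Step 3 of the proof of theorem 3 then supplies a tracking problem with $m_1(a_n)\not\to m_1(\underline a)$. Q.E.D.
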